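\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Rate-Preserving Discretization of Linear Time-Invariant Circuits\\ for Smooth Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear time-invariant system in feedback with a gradient, $\dot z=Az+B\nabla f(Cz)$, such as an RLC circuit that may contain negative resistors. Suppose that it minimizes $f$ over a given subspace at exponential rate $\alpha$, for every $\mu$-strongly convex, $L$-smooth $f$ and in every dimension, finite or infinite. We prove that it has an explicit discretization, with one gradient evaluation per step, that converges at the same rate whenever $f$ is $\mu$-strongly convex and $L/(1+\eps)$-smooth. Every stepsize $h\le c\,\eps^4/\Lambda$ is allowed, where $0<\eps\le1$, $\Lambda=\|A\|+L\|B\|\|C\|$, and $c$ is an absolute constant. We assume no Lyapunov function, passivity, or higher smoothness. In particular, accelerated dynamics of this form always yield accelerated algorithms. The discretization samples the circuit's impulse response after passing it through a scalar filter, which is obtained from a convex feasibility problem.
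\end{abstract}

\section{Introduction}

To design an optimization algorithm in continuous time, one must find good dynamics and then discretize them. Boyd, Parshakova, Ryu, and Suh \cite{BPRS} made the first task systematic by connecting the gradient to an RLC circuit. For the second task, they search over two-stage Runge--Kutta schemes by solving a nonconvex program. A successful search certifies convergence. However, it is not guaranteed to succeed, and it does not certify that the algorithm is as fast as the circuit.

Speed can indeed be lost. The Nesterov circuit of \cite{BPRS} converges at the accelerated rate, but sampling it gives the heavy-ball method, which does not \cite{GTD}. This raises a basic question about the continuous-time approach: \emph{does a convergence rate for the dynamics, however it was proved, always carry over to some discretization with a reasonable stepsize?} We show that it does for linear time-invariant dynamics and smooth strongly convex objectives.

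\paragraph{Optimization problem formulation.}
As in \cite{BPRS}, the problem is
\begin{equation}\label{prob}
\text{minimize } f(x)\qquad\text{subject to } x\in\mathcal R(E^\intercal),
\end{equation}
where $E$ is a nonzero real matrix with $m$ columns. Each of the $m$ terminals carries a vector in a separable real Hilbert space $\cH$, so $x\in\cH^m$ and matrices act blockwise. For $0<\mu<L$, let $\cF_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\cH^m$ with $L$-Lipschitz gradient. Let $x^\star$ solve \eqref{prob}. We study dynamics
\begin{equation}\label{ode}
\dot z=Az+B\nabla f(x),\qquad x=Cz,
\end{equation}
with arbitrary real matrices $A,B,C$. Their vector field has the Lipschitz bound
\[
\Lambda=\|A\|+L\|B\|\|C\|.
\]
We say that \eqref{ode} has \emph{rate $\alpha>0$ on $\cF_{\mu,L}$} if
\[
e^{\alpha t}\|x(t)-x^\star\|\to0\quad\text{for every $\cH$, every $f\in\cF_{\mu,L}$, and every $z(0)$.}
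\]
It suffices to have a bound $\|x(t)-x^\star\|\le c\,e^{-\alpha't}(\|z(0)\|+\|x^\star\|+\|\nabla f(x^\star)\|)$ for finite-dimensional $\cH$, with $\alpha'>\alpha$ and $c$ independent of $f$ and $\cH$. Indeed, restrict $f$ to increasing finite-dimensional subspaces that contain the components of $z(0)$ and $x^\star$, and pass to the limit by Gr\"onwall's inequality.

\paragraph{Example.}
The Nesterov circuit obeys
\begin{equation}\label{nest}
\ddot x+2\sqrt\mu\,\dot x+\nabla f(x)=0.
\end{equation}
For unconstrained problems it has every rate $\alpha<\sqrt\mu/2$ \cite{WRJ}. With $z=(x,\dot x/\sqrt L)$ we get $\Lambda\le4\sqrt L$. A stepsize of order $1/\Lambda$ thus corresponds to an iteration count of order $\sqrt\kappa$, where $\kappa=L/\mu$. Classical error bounds cannot justify this stepsize, because they grow like $e^{\Lambda t}$ and $t$ must reach $1/\alpha$.

\subsection{Preliminaries and notation}
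We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. For a square matrix, $\Re X=(X+X^*)/2$. Let $P$ be the orthogonal projector onto $\mathcal R(E^\intercal)$, and set
\[
R=\frac1{L-\mu},\qquad L_\eps=\mu+\frac{L-\mu}{1+\eps}\ \ge\ \frac L{1+\eps},\qquad s_\omega=-\alpha+i\omega .
\]
We use two standard facts \cite{BC}. The $R$-Moreau envelope $F$ of a closed proper convex function $\varphi$ is convex and $1/R$-smooth, and $\nabla F(\tilde x+Rq)=q$ whenever $q\in\partial\varphi(\tilde x)$. If $F$ is convex and $1/R$-smooth, then $F^*-\frac R2\|\cdot\|^2$ is convex.

Prior works are discussed in \S\ref{s:prior}.

\subsection{Contributions}
Our main result is Theorem~\ref{thm:main}. If \eqref{ode} has rate $\alpha$ on $\cF_{\mu,L}$, then it has an explicit, time-invariant, first-order accurate discretization with rate $\alpha$ on $\cF_{\mu,L_\eps}$. The allowed value of $h\Lambda$ depends only on $\eps$. It is independent of the rate, the condition number, and the size of the circuit.

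The proof has a continuous-time part and a discrete-time part. First, convergence forces the circuit to be passive up to a scalar multiplier (Theorem~\ref{thm:mult}). This adapts a duality argument of Kharitenko and Scherer \cite{KS} to continuous time and to rates. Second, every multiplier can be moved onto the time grid with a phase error whose \emph{total over all time scales} in the relevant band is small (Lemma~\ref{lem:grid}). A filter close to the identity then cancels that error. This second part is the main new step.

The scope has three limits. The dynamics must have the form \eqref{ode}, so time-varying coefficients and direct feedthrough are excluded. The rate must hold for all $f\in\cF_{\mu,L}$, and not only for separable $f$. Finally, we count gradient evaluations; the discretization need not preserve a communication pattern.

\section{Continuous-time optimization with circuits}

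\subsection{The impedance of an interconnect}
An RLC interconnect has the form \eqref{ode} when its state determines its terminal potentials. Negative resistors are allowed. Let $q=\nabla f(x)-\mu x$ and $A_\mu=A+\mu BC$. Then \eqref{ode} gives
\begin{equation}\label{volterra}
x(t)=Ce^{A_\mu t}z(0)-\int_0^tK(\tau)\,q(t-\tau)\,d\tau,\qquad K(t)=-Ce^{A_\mu t}B.
\end{equation}
Let $\hat K$ be the Laplace transform of $K$, and define
\[
Z(s)=RI+\hat K(s).
\]
In circuit terms, $\nabla f$ is a conductance $\mu$ in parallel with a branch that has a resistance $R$ in series with a subdifferential. The matrix $Z$ is the impedance seen by that subdifferential.

\begin{lemma}\label{lem:basic}
Assume \eqref{ode} has rate $\alpha$ on $\cF_{\mu,L}$. Then $Ce^{A_\mu t}=O(e^{-\alpha't})$ for some $\alpha'>\alpha$. Moreover $\hat K(0)=P/\mu$, $\alpha<\Lambda$, and $\|\hat K(s)\|\le2\Lambda R/|s|$ for $|s|\ge2\Lambda$.
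\end{lemma}
\begin{proof}
Take $f(x)=\frac\mu2\|x\|^2+\langle b,x\rangle$, so that $q\equiv b$ and $x^\star=-Pb/\mu$. The case $b=0$ shows that the exponential polynomial $Ce^{A_\mu t}$ is $o(e^{-\alpha t})$, which gives the first claim. General $b$ gives the second. Since $\hat K(0)\ne0=\hat K(\infty)$, $\hat K$ has a pole. This pole is an eigenvalue of $A_\mu$ with real part below $-\alpha$, so $\alpha<\|A_\mu\|\le\Lambda$. The last claim follows from the Neumann series and $\|B\|\|C\|\le\Lambda R$.
\end{proof}

\subsection{Convergence implies passivity up to a multiplier}
A \emph{multiplier} is a function, not identically zero, of the form
\begin{equation}\label{mult}
M(\lambda)=w_0+v(\alpha^2-\lambda^2)-\sum_{\tau\in\mathcal T}w_\tau e^{-\lambda\tau},\qquad v\ge0,\quad w_\tau\ge0,\quad M(\pm\alpha)\ge0,
\end{equation}
where $\mathcal T$ is a finite set of nonzero real \emph{lags}. Setting $a=(M(\alpha)+M(-\alpha))/2\ge0$, we have
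\begin{equation}\label{realpart}
\Re M(i\omega)=a+v|s_\omega|^2+\sum_\tau w_\tau(\cosh\alpha\tau-\cos\omega\tau)\ \ge\ M(0)>0 .
\end{equation}
Hence the \emph{phase} $\psi(\omega)=\arg M(i\omega)\in(-\pi/2,\pi/2)$ is smooth and odd.

\begin{theorem}\label{thm:mult}
Assume \eqref{ode} has rate $\alpha$ on $\cF_{\mu,L}$. Then there is a multiplier with $v>0$ such that
\begin{equation}\label{fdi}
\Re\big[M(i\omega)Z(s_\omega)\big]\succ0\qquad\text{for all real }\omega.
\end{equation}
\end{theorem}

The proof is in \S\ref{s:mult}. For given lags, finding $M$ is a semi-infinite convex feasibility problem in $(w_0,v,w_\tau)$. We do not bound the number of lags required.

\section{Automatic discretization}

We replace the integral in \eqref{volterra} by a quadrature with $m\times m$ weights $H_1,H_2,\dots$:
\begin{equation}\label{alg}
x_k=Ce^{A_\mu kh}z(0)-\sum_{j=1}^kH_j\,q_{k-j},\qquad q_k=\nabla f(x_k)-\mu x_k .
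\end{equation}
This method is explicit and evaluates one gradient per step. Write $\hat H(s)=\sum_{j\ge1}H_je^{-sjh}$.

\subsection{Moving the multiplier onto the grid}
A lag $\tau$ in \eqref{mult} represents a convexity inequality between two times that are $\tau$ apart. An algorithm can use such an inequality only if $\tau\in h\mathbb Z$. Call $M$ a \emph{grid multiplier} if $v=0$ and $\mathcal T\subset h\mathbb Z$.

\begin{lemma}\label{lem:grid}
There are absolute constants $c_1,c_2>0$ with the following property. Let $M$ be a multiplier with phase $\psi$. Let $h>0$ and $\Omega\ge2\alpha$ satisfy $\gamma:=\sqrt{h\Omega}\le c_2$. Then formula \eqref{Mh} defines a grid multiplier $M_h$ whose phase $\psi_h$ satisfies
\begin{align}
&\cos\psi_h(\omega)\ge c_1h|s_\omega|\qquad(0\le\omega\le\pi/h),\label{margin}\\
&\int_0^\Omega|\psi(\omega)-\psi_h(\omega)|\,\frac{d\omega}{|s_\omega|}\lesssim\gamma.\label{total}
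\end{align}
\end{lemma}

The proof is in \S\ref{s:grid}. The phase error can be large at frequencies where $M$ nearly vanishes, and the integral covers about $\log_2(\Omega/\alpha)$ octaves. Nevertheless, the bound \eqref{total} depends on neither $M$ nor $\Omega/\alpha$.

\subsection{The weights}
Fix $M$ as in Theorem~\ref{thm:mult}. Given $h$, set $\Omega=\sqrt{8\Lambda/(c_1h)}$ and take $M_h$ from Lemma~\ref{lem:grid}. Define the phase correction
\[
\theta(\omega)=\chi(\omega)\big(\psi(\omega)-\psi_h(\omega)\big),\qquad\chi(\omega)=\min\{1,(2-2|\omega|/\Omega)_+\},
\]
and the scalar filter
\begin{equation}\label{filter}
g(s)=e^{\ell(s)-\ell(0)},\qquad\ell(s)=-\frac2\pi\int_0^\Omega\frac{\omega\,\theta(\omega)}{\omega^2+(s+\alpha)^2}\,d\omega .
\end{equation}
Let $\tilde K$ be the inverse Laplace transform of $\tilde Z(s)=g(s)Z(s)-g(\infty)RI$. The weights are
\begin{equation}\label{weights}
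H_j=h\tilde K(jh)\quad(j\ge2),\qquad H_1=\frac P\mu-\sum_{j\ge2}H_j .
\end{equation}
They do not depend on $f$ or $\cH$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Assume \eqref{ode} has rate $\alpha$ on $\cF_{\mu,L}$, and let
\[
0<\eps\le1,\qquad 0<h\le c_0\,\eps^4/\Lambda .
\]
Then the weights \eqref{weights} are well defined, and the method \eqref{alg} satisfies the following for every $\cH$ and every $f\in\cF_{\mu,L_\eps}$.
\begin{enumerate}
\item[(i)] \emph{Same rate.} For every $z(0)$, we have $e^{\alpha kh}\|x_k-x^\star\|\to0$.
\item[(ii)] \emph{Explicit bound.} If $z(0)=0$ and $q^\star=\nabla f(x^\star)-\mu x^\star$, then
\[
\|x_k-x^\star\|\lesssim\frac{(k+1)^3}{\eps(\alpha h)^4}\,e^{-\alpha kh}\,R\|q^\star\|\qquad(k\ge0).
\]
\item[(iii)] \emph{Uniform accuracy.} If $|\Im s|\le\Re s$, $|s|\le1/h$, and $u\in\mathbb C^m$, then
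\[
\|\hat H(s)u-\hat K(s)u\|\le\eps\big(\|\hat K(s)u\|+R\|u\|\big).
\]
\item[(iv)] \emph{First-order convergence.} Fix the dynamics, $M$, $f$, $z(0)$, and $T$. Then $\max_{kh\le T}\|x_k-x(kh)\|=O(h)$ as $h\to0$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{s:main}. Parts (iii) and (iv) say that the method discretizes the given dynamics. In particular, (iii) covers arbitrarily slow time scales at a fixed stepsize. The method \eqref{alg} uses all past gradients, but a finite window suffices if we give up half of the rate.

\begin{corollary}\label{cor:memory}
In the setting of Theorem~\ref{thm:main}, discard the weights $H_j$ with $j>N$ and add their sum to $H_1$. For some $N\lesssim(\alpha h)^{-1}\log(1/(\eps\alpha h))$, the resulting method satisfies $e^{\alpha kh/2}\|x_k-x^\star\|\to0$ for all $f\in\cF_{\mu,L_\eps}$ and all $z(0)$.
\end{corollary}

\section{Circuits for accelerated algorithms}

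Taking $\eps=1$ and $h=c_0/\Lambda$ in Theorem~\ref{thm:main}(ii) gives an iteration count.

\begin{corollary}\label{cor:acc}
Assume \eqref{ode} has rate $\alpha$ on $\cF_{\mu,L}$. Let $f$ be $\mu$-strongly convex and $L/2$-smooth, and let $0<\delta\le1/2$. Started from $z(0)=0$, the discretization reaches $\|x_k-x^\star\|\le\delta R\|q^\star\|$ within
\[
O\Big(\frac\Lambda\alpha\log\frac{\Lambda}{\alpha\delta}\Big)
\]
gradient evaluations. For any family of such dynamics with $\Lambda/\alpha=O(\sqrt\kappa)$, this is $O(\sqrt\kappa\log(\kappa/\delta))$.
\end{corollary}

Methods with this complexity are classical. The new point is that every such family attains it through a discretization of its own dynamics.

\paragraph{Plain sampling fails.}
For \eqref{nest} we have $K(t)=te^{-\sqrt\mu t}$. Suppose we omit the filter and take $H_j$ proportional to $K(jh)$, with sum $1/\mu$. With $\rho=e^{-\sqrt\mu h}$, the method \eqref{alg} becomes
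\[
x_{k+1}=x_k+\rho^2(x_k-x_{k-1})-\frac{(1-\rho)^2}\mu\nabla f(x_k).
\]
This is the heavy-ball method, which accelerates for no choice of $h$ \cite{GTD}.

As an informal explanation, the usual energy proof for \eqref{nest} corresponds to $M(\lambda)\approx a+\lambda$. On the grid, $\lambda$ becomes a backward difference, which loses a phase of about $\omega h/2$. The filter restores this phase, so it acts as a half-step look-ahead.

\paragraph{The order of the stepsize is optimal.}
Take \eqref{nest} with $\alpha=\sqrt\mu/4$, $\kappa\ge8$, and $z(0)=0$. Any method \eqref{alg} keeps $x_k$ in the span of past gradients. By \cite[Theorem 2.1.13]{Nes}, some $f\in\cF_{\mu,L/2}$ on $\ell^2$ forces
\[
\|x_k-x^\star\|\ge\Big(\frac{\sqrt{\kappa/2}-1}{\sqrt{\kappa/2}+1}\Big)^k\|x^\star\|>0 .
\]
Part (i) therefore requires $\alpha h\lesssim\kappa^{-1/2}$, which means $h\lesssim1/\Lambda$. We do not claim that the power $\eps^4$ is optimal.

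\section{Conclusion}
For dynamics \eqref{ode} on smooth strongly convex functions, a dimension-free exponential rate always survives discretization, at the price of a factor $1+\eps$ in the smoothness constant. Within this class, a designer can work entirely in continuous time. It remains open whether the same holds for time-varying dynamics, for guarantees that rely on separability, or for discretizations that must respect a communication graph.

\appendix

\section{Prior works}\label{s:prior}

\paragraph{Discretization.}
Since \cite{SBC}, rate-preserving discretizations have been found for many particular ODEs, usually by imitating a known Lyapunov function \cite{WRJ,SDSJ}. The framework of \cite{USM} unifies a range of these arguments. General Runge--Kutta schemes give partial acceleration for specific ODEs under bounds on higher derivatives, with stepsizes that depend on the initial point \cite{ZMSJ,ZSJ}. The failure of heavy-ball discretizations is studied in \cite{GTD,FHDA,PT}. The need to normalize the time scale before comparing rates is emphasized in \cite{MJ}. The closest work in purpose is \cite{BPRS}, which treats general circuits by a numerical search. To our knowledge, no earlier theorem derives a rate-preserving discretization with stepsize of order $1/\Lambda$ from the convergence of \eqref{ode} alone.

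\paragraph{Multipliers.}
The functions \eqref{mult} are exponentially weighted O'Shea--Zames--Falb multipliers \cite{OS,ZF,Free}, with a second-derivative term of the kind used by Yakubovich. They were brought to optimization in \cite{LRP}. Their dual description and their necessity are studied in \cite{JL,KhSu}. Kharitenko and Scherer \cite{KS} proved that the discrete-time test is exact when the nonlinearity may have any dimension, and \S\ref{s:mult} follows their strategy. The homotopy in Step 4 of \S\ref{s:main} is from \cite{MR}. The synthesis methods of \cite{OGJ,MSJI} design algorithms directly in discrete time and do not approximate prescribed dynamics.

\paragraph{Tools from other fields.}
A multiplier is, up to sign, the symbol of the generator of a killed L\'evy process. Formula \eqref{Mh} is modeled on upwind Markov chain approximations of such generators \cite{KD}. Formula \eqref{filter} is Bode's gain--phase relation \cite{Bode}. The method \eqref{alg} has the shape of a convolution quadrature \cite{Lub}, with different weights.

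\section{Proof of Theorem~\ref{thm:mult}}\label{s:mult}

Deleting unobservable states changes neither $Z$ nor the set of outputs $x(\cdot)$. By Lemma~\ref{lem:basic}, we may therefore assume in this section that all eigenvalues of $A_\mu$ have real part below $-\alpha$.

On the compact space $X=[0,\infty]\times\{u\in\mathbb C^m:\|u\|=1\}$, define the continuous function $Z_u(\omega)=u^*Z(s_\omega)u$, with $Z_u(\infty)=R$. For a probability measure $\nu$ on $X$, let
\[
\rho_\nu(\tau)=-\int\frac{\Re[e^{-i\omega\tau}Z_u(\omega)]}{|s_\omega|^2}\,d\nu,\qquad\rho^\infty_\nu=-\int\Re Z_u(\omega)\,d\nu .
\]
The first integrand extends continuously by $0$ at $\omega=\infty$. So both quantities are weakly continuous in $\nu$.

\paragraph{Step 1: an infeasible system.}
We claim that no $\nu$ and $a_+,a_-\ge0$ satisfy
\begin{equation}\label{dual}
\rho_\nu^\infty\ge0,\qquad\rho_\nu(0)=a_++a_-,\qquad\rho_\nu(\tau)\le a_+e^{\alpha\tau}+a_-e^{-\alpha\tau}\quad\text{for all }\tau\ne0 .
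\end{equation}
Suppose they do. The first condition shows that $\nu$ has positive mass on $\{\omega<\infty\}$. Let $\cH$ be the complex space $L^2(|s_\omega|^{-2}\nu)$ on this set, regarded as a real Hilbert space. Define, as functions of $(\omega,u)$,
\[
q(t)=e^{s_\omega t}u,\qquad z(t)=(s_\omega I-A_\mu)^{-1}Bq(t),\qquad x(t)=Cz(t),\qquad\tilde x(t)=x(t)-Rq(t).
\]
These curves are continuously differentiable for $t\ge0$. They satisfy $\dot z=A_\mu z+Bq$ and $\tilde x=-Z(s_\omega)q$. By \eqref{dual},
\[
\langle q(t),\tilde x(t')\rangle=e^{-\alpha(t+t')}\rho_\nu(t-t')\le a_+e^{-2\alpha t'}+a_-e^{-2\alpha t},
\]
with equality when $t=t'$. Hence the continuous convex function
\[
\varphi(\xi)=\max\Big\{0,\ \sup_{t\ge0}\big(\langle q(t),\xi\rangle-a_-e^{-2\alpha t}\big)\Big\}
\]
has $q(t)\in\partial\varphi(\tilde x(t))$ and $0\in\partial\varphi(0)$.

Let $F$ be the $R$-Moreau envelope of $\varphi$, and let $f=F+\frac\mu2\|\cdot\|^2\in\cF_{\mu,L}$. Then $x^\star=0$ and $\nabla F(x(t))=q(t)$, so $z$ solves \eqref{ode}. But
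\[
\|x(t)\|\ge R\|q(t)\|=Re^{-\alpha t}\|q(0)\|,\qquad q(0)\ne0 .
\]
This contradicts the rate and proves the claim.

\paragraph{Step 2: separation.}
The triples $(\nu,a_+,a_-)$ with $a_\pm\ge0$ that satisfy the first two conditions in \eqref{dual} form a compact set. Each lag imposes a closed condition. So the system is already infeasible for some finite set $\mathcal T$ of lags. The compact convex set of vectors $(\rho_\nu(0),\rho^\infty_\nu,(\rho_\nu(\tau))_{\tau\in\mathcal T})$ is then disjoint from the polyhedral cone
\[
\big\{(a_++a_-,\ b,\ (r_\tau)_{\tau\in\mathcal T}):\ a_\pm\ge0,\ b\ge0,\ r_\tau\le a_+e^{\alpha\tau}+a_-e^{-\alpha\tau}\big\}.
\]
Choose a linear functional with coefficients $(w_0,v,(-w_\tau)_\tau)$ that is nonnegative on the cone and negative on the compact set. Nonnegativity on the cone gives $v\ge0$, $w_\tau\ge0$, and $w_0\ge\sum w_\tau e^{\pm\alpha\tau}$. These are the conditions in \eqref{mult}. A point mass at a finite $\omega$ gives $\Re[M(i\omega)Z_u(\omega)]>0$, and a point mass at $\omega=\infty$ gives $v>0$. Negative frequencies follow by conjugation. \qed

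\section{Proof of Lemma~\ref{lem:grid}}\label{s:grid}

Abbreviate $|s|=|s_\omega|$ and $p=p(\omega)=\Re M(i\omega)$. Note that $\alpha h\le\gamma^2$ is small.

\subsection{Construction}
We use three building blocks, each of which vanishes at $\lambda=\pm\alpha$. Below, an average means an integral against a probability measure. The first block is
\[
J_\tau(\lambda)=\cosh\alpha\tau-e^{-\lambda\tau}-\lambda\frac{\sinh\alpha\tau}\alpha=(\alpha^2-\lambda^2)\int_0^\tau\frac{\sinh\alpha(\tau-t)}\alpha\,e^{-\lambda t}\,dt .
\]
Let $n_\tau=(\cosh\alpha\tau-1)/\alpha^2$. Then $J_\tau(i\omega)$ is $n_\tau|s|^2$ times an average of $e^{-i\omega t}$ over $t$ between $0$ and $\tau$.

The second block is
\[
\Delta(\lambda)=\frac{J_h(\lambda)+J_{-h}(\lambda)}{2n_h}=\frac{\cosh\alpha h-\cosh\lambda h}{n_h}.
\]
The value $\Delta(i\omega)$ is real and equals $|s|^2(1+O(h^2\omega^2))$. Also $\Delta(i\omega)\gtrsim|s|^2$ for $|\omega|\le\pi/h$.

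For the third block, let $\tau_0\le\tau<\tau_1$ be consecutive points of $h\mathbb Z$, and set
\[
I_\tau(\lambda)=d_0e^{-\lambda\tau_0}+d_1e^{-\lambda\tau_1},\qquad d_0=\frac{\sinh\alpha(\tau_1-\tau)}{\sinh\alpha h},\quad d_1=\frac{\sinh\alpha(\tau-\tau_0)}{\sinh\alpha h}.
\]
Then $d_0,d_1\ge0$ and $d_0+d_1\le1$. As a function of $\tau$, the difference $y=e^{-\lambda\tau}-I_\tau$ solves $-y''+\alpha^2y=(\alpha^2-\lambda^2)e^{-\lambda\tau}$ and vanishes at $\tau_0$ and $\tau_1$. The Green function of this problem is nonnegative, with total mass $n'_\tau\le h^2/8$. So $e^{-i\omega\tau}-I_\tau(i\omega)$ is $n'_\tau|s|^2$ times an average of $e^{-i\omega t}$ over $[\tau_0,\tau_1]$.

Let $r=h/\gamma=\gamma/\Omega$. Call a lag \emph{short} if $|\tau|\le r$ and \emph{long} otherwise. Set
\[
b=\sum_{\rm short}w_\tau\frac{\sinh\alpha\tau}\alpha,\qquad\beta=\frac{\alpha|b|}{\sinh\alpha h},\qquad\bar w=\sum_{\rm long}w_\tau,
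\]
and choose $\sigma\in\{\pm1\}$ with $b=\sigma|b|$. We can write
\begin{equation}\label{Mdec}
M=a+b\lambda+v(\alpha^2-\lambda^2)+\sum_{\rm short}w_\tau J_\tau+\sum_{\rm long}w_\tau(\cosh\alpha\tau-e^{-\lambda\tau}).
\end{equation}
Define
\begin{equation}\label{Mh}
M_h=a+\beta(\cosh\alpha h-e^{-\sigma h\lambda})+\Big(v+\sum_{\rm short}w_\tau n_\tau+h^2\bar w\Big)\Delta+\sum_{\rm long}w_\tau(\cosh\alpha\tau-I_\tau).
\end{equation}
Subtracting gives
\begin{equation}\label{diff}
M_h-M=v(\Delta-\alpha^2+\lambda^2)+\sum_{\rm short}w_\tau(n_\tau\Delta-J_\tau)+\beta J_{\sigma h}+h^2\bar w\Delta+\sum_{\rm long}w_\tau(e^{-\lambda\tau}-I_\tau).
\end{equation}
Thus $M_h(\pm\alpha)=M(\pm\alpha)\ge0$. All lags in \eqref{Mh} lie in $h\mathbb Z$ and carry nonnegative weights, and $M_h(0)>0$. So $M_h$ is a grid multiplier.

\subsection{Proof of \eqref{margin}}
Let $p'=\sum_{\rm long}w_\tau\sum_{j=0,1}d_j(1-\cos\omega\tau_j)$. For $0\le\omega\le\pi/h$, formula \eqref{Mh} and the Cauchy--Schwarz inequality give
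\[
\Re M_h\gtrsim(\beta+\bar w)h^2|s|^2+p',\qquad|\Im M_h|\le\beta h\omega+\sqrt{2\bar wp'} .
\]
Hence $h|s|\,|\Im M_h|\lesssim\Re M_h$. Since $h|s|\le4$, we conclude that $h|s|\,|M_h|\lesssim\Re M_h$.

\subsection{Proof of \eqref{total}}

\paragraph{Step 1: the error is nearly a positive multiple of $|s|^2$.}
Set
\[
V=\beta n_h+h^2\bar w+\sum_{\rm long}w_\tau n'_\tau\ \le\ h|b|+2h^2\bar w .
\]
Let $0\le\omega\le\Omega$. For a short lag, $\omega|\tau|\le\gamma$, so $\Re J_\tau\gtrsim n_\tau|s|^2$. Together with \eqref{realpart}, this gives
\begin{equation}\label{aux}
\Big(v+\sum_{\rm short}w_\tau n_\tau\Big)|s|^2\lesssim p,\qquad\sum_{\rm long}w_\tau|1-e^{-i\omega\tau}|\le\sqrt{2\bar wp}.
\end{equation}
The first two terms of \eqref{diff} are therefore $O(r\omega p)$. The last three sum to
\[
V|s|^2+O\big(h\omega V|s|^2+h^2|s|^2\sqrt{\bar wp}\big).
\]
Since $h|s|\sqrt{\bar wp}\le p+V|s|^2$, we obtain
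\[
\big|M_h-(M+V|s|^2)\big|\lesssim r|s|\,\Re(M+V|s|^2).
\]
As $r|s|\le2\gamma$, it follows that $|\psi_h-\arg(M+V|s|^2)|\lesssim r|s|$. This contributes $O(r\Omega)=O(\gamma)$ to \eqref{total}. It remains to bound the contribution of
\[
\vartheta(\omega)=\big|\arg(M+V|s|^2)-\arg M\big|=\int_0^{V|s|^2}\frac{|\Im M|}{|M+t|^2}\,dt .
\]

\paragraph{Step 2: the top octave controls all frequencies.}
For $\nu\in[\Omega/2,\Omega]$, let $Y(\nu)=\log(1+V\nu^2/|M(i\nu)|)$. We claim that
\begin{equation}\label{octave}
\int_0^\Omega\vartheta(\omega)\frac{d\omega}{|s|}\lesssim\int_{\Omega/2}^\Omega Y(\nu)\frac{d\nu}\nu .
\end{equation}

First consider $\omega\le\alpha$. Write $M=a+b_0\lambda+v(\alpha^2-\lambda^2)+\sum_\tau w_\tau J_\tau$, with the sum over all lags. The conditions $M(\pm\alpha)\ge0$ give $|b_0|\alpha\le a$, and $M(0)=a+\alpha^2(v+\sum w_\tau n_\tau)$. Since $\nu\ge\alpha$, we get $|M(i\nu)|\le2(\nu/\alpha)^2M(0)$. Therefore
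\[
\vartheta(\omega)\le\log\big(1+2V\alpha^2/M(0)\big)\le4Y(\nu)\qquad\text{for every }\nu .
\]
This settles the range $[0,\alpha]$, because $\int_0^\alpha d\omega/|s|\le1$.

For $\omega\ge\alpha$ we use a doubling inequality. If $0<|y|\le\pi$, then
\[
\sum_{j\ge0}4^{-j}|\sin2^jy-2^j\sin y|\lesssim y^2\sum_{j\ge0}\min\{|2^jy|,|2^jy|^{-1}\}\lesssim1-\cos y .
\]
By periodicity, the bound between the outer expressions holds for all real $y$. Since $\Im M(i\omega)=\sum w_\tau\sin\omega\tau$, it gives
\begin{equation}\label{doubling}
\sum_{j\ge0}4^{-j}|\Im M(i2^j\omega)|\lesssim|\Im M(i\omega)|+p(\omega)\lesssim|M(i\omega)| .
\end{equation}
Also $p(2\omega)\le4p(\omega)$, by \eqref{realpart}.

Fix $\nu$, and put
\[
\omega_k=2^{-k}\nu,\qquad U_k=\frac{M(i\omega_k)}{\omega_k^2},\qquad S_k=|U_0|+\sum_{j=0}^k|\Im U_j|,\qquad S_{-1}=|U_0| .
\]
By \eqref{doubling} and $\Re U_0\le\Re U_k$, we have $S_k\lesssim|U_k|$. Since $\Re U_k>0$, this gives $|U_k+t|\gtrsim S_k+t$ for $t\ge0$. If $\omega_k\ge\alpha$, then $|s_{\omega_k}|^2\le2\omega_k^2$. Hence
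\[
\sum_{k:\,\omega_k\ge\alpha}\vartheta(\omega_k)\lesssim\int_0^{2V}\sum_{k\ge0}\frac{S_k-S_{k-1}}{(S_k+t)^2}\,dt\le\int_0^{2V}\frac{dt}{|U_0|+t}\le2Y(\nu).
\]
Integrating against $d\nu/\nu$ proves \eqref{octave}.

\paragraph{Step 3: the top octave.}
Take imaginary parts in \eqref{Mdec} at $\lambda=i\nu$ and use \eqref{aux}. This gives $|b|\nu\lesssim|M|+\sqrt{\bar wp}$. Since $h\nu\le\gamma^2$ and $p\le|M|$,
\[
\frac{V\nu^2}{|M|}\lesssim\gamma^2+T+T^2,\qquad T=\gamma^2\sqrt{\bar w/p(\nu)} .
\]
Thus $Y\lesssim\gamma^2+\log(1+T)$. If $\bar w=0$, we are done. Otherwise, use $p(\nu)\ge\sum_{\rm long}w_\tau(1-\cos\nu\tau)$ and the fact that $y\mapsto\log(1+\gamma^2y^{-1/2})$ is convex and decreasing. Jensen's inequality gives
\[
\log(1+T)\le\sum_{\rm long}\frac{w_\tau}{\bar w}\log\Big(1+\frac{\gamma^2}{\sqrt{1-\cos\nu\tau}}\Big).
\]
Consider one long lag. If $\Omega|\tau|\le1$, then $\gamma/2\le\nu|\tau|\le1$, so its logarithm is $O(\gamma)$. If $\Omega|\tau|>1$, its logarithm is at most $\gamma(1-\cos\nu\tau)^{-1/4}$, because $\log(1+y)\le\sqrt y$. The function $(1-\cos y)^{-1/4}$ has bounded mean on intervals of length at least $1/2$. In both cases the integral over the octave is $O(\gamma)$. So the right side of \eqref{octave} is $O(\gamma)$. \qed

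\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:memory}}\label{s:main}

Our choice of $\Omega$ gives $\gamma=(8h\Lambda/c_1)^{1/4}$. By taking $c_0$ small, we may assume that $\gamma/\eps$ is below any given absolute constant, that $\Omega\ge4\Lambda>4\alpha$, and that $4h\Omega\le1$. In particular, Lemma~\ref{lem:grid} applies. Put $R'=(1+\eps)R=1/(L_\eps-\mu)$.

\paragraph{Step 1: the filter.}
The function $\theta$ is odd, Lipschitz, and supported on $[-\Omega,\Omega]$. So
\[
\ell(s)=\frac i\pi\int\frac{\theta(\omega)}{s-s_\omega}\,d\omega
\]
is analytic off the segment $\{s_\omega:|\omega|\le\Omega\}$ and vanishes at infinity. By the Plemelj--Privalov theorem, it extends continuously from the right to $\Re s\ge-\alpha$. Its imaginary part there is the Poisson integral of $\theta$. Since $\ell(0)$ is real, $\arg g(s_\omega)=\theta(\omega)$ and $g(0)=1$.

If $|\Im s|\le\Re s$ or $|s|\ge4\Omega$, then $|\omega^2+(s+\alpha)^2|\ge|s_\omega|^2/2$ for $0\le\omega\le\Omega$. By \eqref{total},
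\begin{equation}\label{gsmall}
|g(s)-1|\lesssim\gamma\qquad\text{if }|\Im s|\le\Re s\text{ or }|s|\ge4\Omega .
\end{equation}

\paragraph{Step 2: sampling, and part (iii).}
The function $\tilde Z$ is analytic for $|s|>2\Omega$ and vanishes at infinity. On the circle $|s|=4\Omega$ we have $\|\tilde Z\|\lesssim R$. Integrating over this circle,
\[
\tilde K(t)=\frac1{2\pi i}\oint e^{\zeta t}\tilde Z(\zeta)\,d\zeta,
\]
which is real by conjugate symmetry. For $\Re s>4\Omega$, summing a geometric series gives
\begin{equation}\label{alias}
h\sum_{j\ge1}\tilde K(jh)e^{-sjh}=\tilde Z(s)+D(s),\qquad
D(s)=\frac h{2\pi i}\oint\tilde Z(\zeta)\Big[\frac1{e^{(s-\zeta)h}-1}-\frac1{(s-\zeta)h}\Big]d\zeta .
\end{equation}
The function $1/(e^y-1)-1/y$ is analytic and bounded on $|\Im y|\le6$. Hence $D$ is analytic on the strip $|\Im s|<5/h$, and there
\begin{equation}\label{Dbound}
\|D(s)\|\lesssim h\Omega\max_{|\zeta|=4\Omega}\|\tilde Z(\zeta)\|\lesssim\gamma^2R .
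\end{equation}
This strip is wider than the period $2\pi/h$. So the left side of \eqref{alias}, as a power series in $e^{-sh}$, continues analytically to the disc of radius $e^{\alpha h}$ and continuously to its closure. In particular, the sum in \eqref{weights} converges.

By \eqref{weights}, \eqref{alias}, and Lemma~\ref{lem:basic},
\begin{equation}\label{H1}
H_1=h\tilde K(h)+D_0,\qquad D_0=(g(\infty)-1)RI-D(0).
\end{equation}
It follows that
\begin{equation}\label{key}
RI+\hat H(s)=g(s)Z(s)+Q(s),\qquad Q(s)=D(s)-D(0)+D_0(e^{-sh}-1).
\end{equation}
On the disc $|s|<5/h$, the function $Q$ is analytic, $\|Q\|\lesssim\gamma R$, and $Q(0)=0$. The Schwarz lemma gives
\begin{equation}\label{Q}
\|Q(s)\|\lesssim\gamma R\,h|s| .
\end{equation}
Part (iii) follows from \eqref{gsmall}, \eqref{key}, and \eqref{Q}.

\paragraph{Step 3: the discrete frequency inequality.}
We claim that
\begin{equation}\label{dfdi}
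\Re\big[M_h(i\omega)\big(R'I+\hat H(s_\omega)\big)\big]\succeq\frac{\eps R}2\,\Re M_h(i\omega)\,I\qquad(|\omega|\le\pi/h).
\end{equation}
By symmetry, take $\omega\ge0$. The scalar $M_h(i\omega)g(s_\omega)$ has phase $\psi^\circ=\chi\psi+(1-\chi)\psi_h$. We first check that $\Re[e^{i\psi^\circ}Z(s_\omega)]\succeq0$.

For $\omega\le\Omega/2$, we have $\psi^\circ=\psi$, and this is \eqref{fdi}. For $\omega\ge\Omega/2$, Lemma~\ref{lem:basic}, \eqref{margin}, and the choice of $\Omega$ give
\[
\Re[e^{i\psi_h}Z(s_\omega)]\succeq R\big(c_1h|s_\omega|-2\Lambda/|s_\omega|\big)I\succeq0 .
\]
The check is then complete, because $e^{i\psi^\circ}$ is a nonnegative combination of $e^{i\psi}$ and $e^{i\psi_h}$.

By \eqref{key}, the left side of \eqref{dfdi} is therefore at least $(\eps R\Re M_h-|M_h|\,\|Q\|)I$. By \eqref{Q} and \eqref{margin}, $|M_h|\,\|Q\|\lesssim\gamma R\Re M_h$. This proves \eqref{dfdi}.

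\paragraph{Step 4: a gain bound.}
For a sequence $\xi$, write $\bar\xi_k=e^{\alpha kh}\xi_k$, extended by zero to $k<0$. Let $\|\cdot\|_{[k]}$ be the $\ell^2$ norm over the indices $0,\dots,k$. By Step 2, convolution with $\bar H$ is a bounded operator on $\ell^2$. Its symbol is $\hat H(s_\omega)$, and we write $\|\bar H\|$ for its norm.

Let $F$ be convex and $1/R'$-smooth, with $F(0)=0$ and $\nabla F(0)=0$. We claim that every solution of
\begin{equation}\label{loop}
\xi=d-H*\eta,\qquad\eta_k=\nabla F(\xi_k)
\end{equation}
satisfies
\begin{equation}\label{gain}
\|\bar\eta\|_{[k]}\le G\|\bar d\|_{[k]}\quad\text{for all }k,\qquad G=\frac{10}{\eps R(\alpha h)^2}.
\end{equation}

Suppose first that $\bar d,\bar\eta\in\ell^2$. Let $\Gamma=F^*-\frac{R'}2\|\cdot\|^2$ and $y_k=\xi_k-R'\eta_k\in\partial\Gamma(\eta_k)$. The convex functions $\Gamma$ and $\Gamma^*$ are nonnegative and vanish at $0$. Set
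\[
a_+=\sum_ke^{2\alpha kh}\Gamma^*(y_k),\qquad a_-=\sum_ke^{2\alpha kh}\Gamma(\eta_k).
\]
The Fenchel--Young inequality gives
\[
\sum_k\langle\bar\eta_k,\bar y_{k-j}\rangle\le a_+e^{\alpha jh}+a_-e^{-\alpha jh}\qquad(j\in\mathbb Z).
\]
Equality holds for $j=0$, so $a_\pm<\infty$. Viewing $M_h$ as a convolution operator, we obtain
\[
\langle\bar\eta,M_h\bar y\rangle\ge a_+M_h(-\alpha)+a_-M_h(\alpha)\ge0 .
\]
Now $\bar y=\bar d-R'\bar\eta-\bar H*\bar\eta$. Parseval's identity, \eqref{dfdi}, and \eqref{realpart} yield
\[
\frac{\eps R}2M_h(0)\|\bar\eta\|^2\le\sup_\omega|M_h(i\omega)|\,\|\bar\eta\|\|\bar d\| .
\]
By \eqref{realpart}, the weights of the lags of $M_h$ sum to at most $2M_h(0)/(\alpha h)^2$. So $\sup|M_h|\le5M_h(0)/(\alpha h)^2$, and $\|\bar\eta\|\le G\|\bar d\|$.

To remove the assumption $\bar\eta\in\ell^2$, replace $F$ by $tF$ with $t\in[0,1]$. Call $t$ \emph{good} if $\bar d\in\ell^2$ always implies $\bar\eta\in\ell^2$. The value $t=0$ is good. For good $t$, truncating $d$ and using causality gives $\|\bar\xi\|_{[k]}\le G_1\|\bar d\|_{[k]}$, where $G_1=1+\|\bar H\|G$.

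A solution for the parameter $t'$ also solves the system for $t$, with input $d-(t'-t)H*\nabla F(\xi)$. Hence
\[
\|\bar\xi\|_{[k]}\le G_1\|\bar d\|+|t'-t|\,\frac{G_1\|\bar H\|}{R'}\,\|\bar\xi\|_{[k]} .
\]
So every $t'$ within a fixed distance of a good value is good. Thus $t=1$ is good, and \eqref{gain} follows by causality.

\paragraph{Step 5: parts (i) and (ii).}
Optimality gives $P\nabla f(x^\star)=0$ and $Px^\star=x^\star$. Hence $\sum_jH_jq^\star=Pq^\star/\mu=-x^\star$. So $\xi_k=x_k-x^\star$ and $\eta_k=q_k-q^\star$ solve \eqref{loop}, with
\[
F(\xi)=f(x^\star+\xi)-f(x^\star)-\langle\nabla f(x^\star),\xi\rangle-\tfrac\mu2\|\xi\|^2,\qquad d_k=Ce^{A_\mu kh}z(0)+\sum_{j>k}H_jq^\star .
\]
The first term of $\bar d$ is in $\ell^2$ by Lemma~\ref{lem:basic}. The second is $\sum_{l\ge1}e^{-\alpha lh}\bar H_{k+l}q^\star$, which is in $\ell^2$ because $(\bar H_j)$ is. By \eqref{gain}, $\bar\eta\in\ell^2$, and hence $\bar\xi\in\ell^2$. This proves (i).

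For (ii), we bound the weights independently of $M$. Let $W$ be the exponential of an analytic function on the unit disc, chosen so that $W(0)=1$ and $\arg W(e^{-i\omega h})=\psi_h(\omega)$. It exists and is continuous on the closed disc, because $\psi_h$ is smooth, odd, and periodic. The function $1/W$ has positive real part. By \eqref{dfdi}, so does
\[
U(\zeta)=W(\zeta)\Big(R'I+\sum_{j\ge1}\bar H_j\zeta^j\Big).
\]
For $j\ge1$, the $j$th Taylor coefficient of $U$ is $\frac1\pi\int_0^{2\pi}e^{-ijt}\Re U(e^{it})\,dt$. Its norm is at most $2R'$, since $\Re U\succeq0$ has mean $R'I$. Likewise, the coefficients of $1/W$ have modulus at most $2$. Multiplying the two series gives
\begin{equation}\label{coef}
\|H_j\|\le4jR'e^{-\alpha jh}.
\end{equation}
If $z(0)=0$, it follows that $\|\bar d_k\|\le4R'(k+1)\|q^\star\|/(\alpha h)^2$. By \eqref{loop}, \eqref{gain}, and the Cauchy--Schwarz inequality,
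\[
\|\bar\xi_k\|\le\big(1+4R'k^{3/2}G\big)\|\bar d\|_{[k]}\lesssim\frac{(k+1)^3}{\eps(\alpha h)^4}R\|q^\star\| .
\]
This proves (ii).

\paragraph{Step 6: part (iv).}
In this step, constants may depend on the fixed data. As $h\to0$, we have $r\to0$, so eventually every lag of $M$ is long. On $[0,\Omega]$, formula \eqref{diff} then gives
\[
M_h-M=v(\Delta-|s_\omega|^2)+O(h^2|s_\omega|^2),
\]
where the first term is real and of size $O(h^2|s_\omega|^4)$. Also $\Re M\ge v|s_\omega|^2$ with $v>0$, and $\Im M=O(1)$. Comparing $\tan\psi$ with $\tan\psi_h$ shows that $\theta=O(h^2)$ uniformly.

The function $\ell$ is the Laplace transform of
\[
-\frac2\pi e^{-\alpha t}\int_0^\Omega\theta(\omega)\sin\omega t\,d\omega=O(h^{3/2})\,e^{-\alpha t}.
\]
Expanding the exponential in \eqref{filter} gives $g(\infty)=1+O(h^{3/2})$ and $\tilde K=K+O(h^{3/2})$ on $[0,T]$. On the circle $|s|=4\Omega$, we have $\hat K=O(1/\Omega)$ and $\ell=O(h^2)$. So $D(0)=O(h)$ by \eqref{Dbound}, and $H_1=O(h)$ by \eqref{H1}.

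Thus the weights $H_j$ with $jh\le T$ are each $O(h)$, and they differ from the rectangle-rule weights $hK(jh)$ by $O(h)$ in total. The integrand in \eqref{volterra} is Lipschitz on bounded intervals. So the samples $x(kh)$ satisfy \eqref{alg} up to an error $O(h)$, and
\[
\|x_k-x(kh)\|\le O(h)+O(h)\sum_{j<k}\|x_j-x(jh)\| .
\]
The discrete Gr\"onwall inequality gives (iv). \qed

\paragraph{Proof of Corollary~\ref{cor:memory}.}
Square \eqref{gain} and take nonnegative combinations over $k$. This shows that \eqref{gain} also holds with the weight $e^{\alpha kh/2}$ in place of $e^{\alpha kh}$, because the ratio of the two weights is decreasing.

Let $H'$ be the truncated weights. By \eqref{coef}, convolution with $H-H'$ has norm at most $8R'\sum_{j>N}je^{-\alpha jh/2}$ for the new weight. This is at most $1/(2G)$ for some $N$ of the stated size.

The weights $H'$ still sum to $P/\mu$. So the errors of the truncated method solve \eqref{loop} with input $d'+(H-H')*\eta$, where $d'$ is defined from $H'$ as in Step 5 and has finite weighted norm. The gain bound now gives $\|\eta\|\le2G\|d'\|$ in that norm. Hence $(e^{\alpha kh/2}\xi_k)\in\ell^2$. \qed

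\end{document}
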